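\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dic}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Sample Complexity of Multicalibration\\ for Subpopulations of Different Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration asks a single predictor to be calibrated on many overlapping subpopulations. These requirements are compatible, since the true conditional probabilities satisfy all of them. We show that with a finite sample they compete, and we determine the trade-off. Suppose that subpopulations of probability at least $\gamma_i$ must have expected calibration error at most $\epsilon_i$, and let $\epsilon_{\min}$ be the smallest tolerance. Whenever all tolerances are at most $\epsilon_{\min}^{1/4}$, the sample complexity is
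\[
\widetilde\Theta\Bigl(\max_i\ \frac{1}{\gamma_i\epsilon_i^2}\Bigl(\frac1{\epsilon_i}+\frac1{\sqrt{\epsilon_{\min}}}\Bigr)\Bigr).
\]
In particular: (1) from $m$ examples, one predictor gives every subpopulation with $m_U\ge\sqrt m$ expected examples the error $\tO(m_U^{-1/3})$, which is optimal for its size, whereas earlier bounds are optimal for one size at a time; (2) the threshold $\sqrt m$ is sharp, so calibrating large subpopulations optimally can force a polynomially larger error on smaller ones; and (3) the upper bound is agnostic, allows arbitrary overlaps, and extends to infinite collections of bounded VC-dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A risk score is useful only if it means what it says: of the people who receive a score of $0.3$, about $30\%$ should have the outcome. A score can have this property in the whole population and lack it in a minority. Multicalibration \cite{HKRR} rules this out by requiring calibration within each member of a given collection of subpopulations. Such a collection typically mixes very different sizes, from half of the population down to a small intersection of several attributes.

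Part of the appeal of multicalibration is that it seems not to set one subpopulation against another, because the Bayes optimal predictor is calibrated on all of them. A learner, however, has only a sample. Shabat, Cohen and Mansour \cite{SCM} studied how large the sample must be for the calibration errors of a predictor class to generalize, and found the tight dependence $1/\gamma$ on the probability of the smallest protected subpopulation. More recently, the sample complexity of \emph{learning} a predictor with expected calibration error $\epsilon$ was shown to scale as $\epsilon^{-3}$ \cite{CLNR,NR}. A subpopulation $U$ with $m_U$ examples can therefore hope for an error of about $m_U^{-1/3}$, and in general for nothing better.

We ask whether all subpopulations can have this error at the same time. The obstacle is that they need different resolutions. A predictor with $K$ values has a rounding error of about $1/K$ and a sampling error of about $\sqrt{K/m_U}$ on $U$. A large subpopulation therefore needs a fine grid and a small one needs a coarse grid, and an individual who belongs to both receives only one prediction.

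Our main result is that the conflict is real, but polynomially milder than this calculation suggests. We give a learner for which the cost of resolution $K$ is $K^{1/4}/\sqrt{m_U}$ in place of $K^{1/2}/\sqrt{m_U}$, and we prove that this cost is unavoidable. The new rate is the rate at which miscalibration on $K$ values can be \emph{detected}, while the old one is the rate at which it can be \emph{estimated}. It follows that all subpopulations with at least $\sqrt m$ of the $m$ examples can be served optimally together, and that this fails below $\sqrt m$.

The main technical difficulty is to remove a bias that can be detected but not estimated. The natural remedy is to round predictions more coarsely, but the large subpopulations notice the rounding. We show that a detectable bias always yields a weak predictor of the outcome, and that this weak predictor is just strong enough to cancel the rounding error in the large subpopulations.

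\medskip\noindent{\bf Related work:}
Multicalibration was introduced in \cite{HKRR}. The uniform convergence bounds of \cite{SCM} control the gap between empirical and true errors, and leave aside how small the error can be made. For that question, Collina, Lu, Noarov and Roth \cite{CLNR} proved the rate $\widetilde\Theta(\epsilon^{-3})$, Noarov and Roth \cite{NR} attained it with deterministic predictors, and Okoroafor \cite{Oko} attained it with an ERM oracle. These three works use a single tolerance for the error multiplied by the probability of the subpopulation.

The closest upper bounds are those whose guarantees scale with the size of the subpopulation \cite{HJZ,NRRX}. In particular, Noarov, Ramalingam, Roth and Xie \cite{NRRX} bound the bias on every event by the inverse square root of its frequency. Applied to $K$ buckets and converted to the batch setting, this gives the error $\tO(1/K+\sqrt{K/m_U})$ mentioned above. For multi-group loss minimization, every group can simultaneously have a near-optimal rate for its own size \cite{TH}. Our lower bound shows that multicalibration is different.

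We borrow several ideas. Forecasting at a sign change goes back to \cite{FV,VTS}, and was brought to multicalibration, together with an online-to-batch conversion, in \cite{GJNPR}. Our multiplicative update is that of \cite{CMS}. Grids of several resolutions are used for other purposes in \cite{DDF,HSW,HMRZ}, and \cite{DDF} also arranges for biases to cancel. The staircase instance of our lower bound and its Walsh subpopulations come from \cite{CLNR,CLNRonline}. We combine them with the mixture argument for goodness-of-fit testing \cite{IS,Pan}. A testing-type lower bound for \emph{estimating} multicalibration error appears in \cite{Oko}.

\section{Model and Preliminaries}
\label{sec:model}

The domain $\X$ is countable, and examples $(x,y)$ are drawn i.i.d.\ from an unknown distribution $D$ on $\X\times\{0,1\}$. The learner knows a collection $\Gamma$ of subsets of $\X$, called \emph{subpopulations}, which is finite unless stated otherwise. For a sample of size $m$ we write $m_U=m\Pr[x\in U]$.

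A \emph{predictor} $h$ assigns to each $x$ a distribution on a common finite set of values in $[0,1]$. We write $h(x)$ for a draw from this distribution, independent of $y$ given $x$. Following \cite{SCM}, a subpopulation together with a prediction value is a \emph{category}. We measure the average calibration error of the categories of a subpopulation.

\begin{definition}[Expected calibration error]
For a subpopulation $U$ of positive probability,
\[
\err(h,U):=\sum_v \Pr[h(x)=v\mid x\in U]\cdot\bigl|\E[y\mid x\in U,\,h(x)=v]-v\bigr|.
\]
\end{definition}

Equivalently, $\Pr[x\in U]\err(h,U)=\sum_v|\E[\one\{x\in U,h(x)=v\}(y-v)]|$. No category is exempt, so a predictor cannot pass by making all of its categories rare. The next definition lets the tolerance depend on the size of the subpopulation.

\begin{definition}[Tolerance profile]
A \emph{profile} is a finite list of pairs $(\gamma_i,\epsilon_i)$. A predictor \emph{meets} it if $\err(h,U)\le\epsilon_i$ for every $i$ and every $U\in\Gamma$ with $\Pr[x\in U]\ge\gamma_i$. A learner meets it if, for every $D$, its output does so with probability at least $2/3$.
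\end{definition}

Given a confidence parameter $\delta$, let $M=2m|\Gamma|/\delta$. The letter $C$ denotes absolute constants. Both $a\lesssim b$ and $a\le\tO(b)$ mean $a\le C(\log M)^Cb$. An event holds \emph{with high probability} if it fails with probability at most $M^{-C}$, for a constant $C$ as large as we need. Finally, $\clip_a$ is the projection onto $[-a,a]$.

\section{Our Contributions}
\label{sec:results}

Our learner has one parameter, the finest resolution $K$. It needs no advance knowledge of the sizes of the subpopulations.

\begin{theorem}
\label{thm:upper}
Let $K\in[2,m]$ be a power of two. There is a learner that, for every $D$, uses $m$ examples and with probability at least $1-\delta$ outputs a predictor $h$ such that for all $U\in\Gamma$,
\[
\err(h,U)\le\tO\Bigl(\frac1K+\frac1{m_U^{1/3}}+\frac{K^{1/4}}{m_U^{1/2}}+\frac{K^{1/2}}{m_U^{3/4}}\Bigr).
\]
The last term is at most the third whenever $m_U\ge K$.
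\end{theorem}

The second and third terms cannot be improved. Part (i) below is the bound of \cite{CLNR}, rescaled to probability $\gamma$. Part (ii) is the trade-off between sizes.

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that for all $\alpha\le c$ and $\gamma'\le\gamma\le1/2$, some collection $\Gamma$ of size $O(1/\alpha+1/\gamma')$ on a finite domain has the following properties.
\begin{enumerate}
\item[(i)] Every learner that meets $(\gamma,\alpha)$ uses $\Omega\bigl(1/(\gamma\alpha^3\log^3(1/\alpha))\bigr)$ examples.
\item[(ii)] For $\sqrt\alpha\le\beta\le1/8$, every learner that meets the profile $(\gamma,\alpha),(\gamma',\beta)$ uses
$\Omega\bigl(1/(\gamma'\beta^2\sqrt{\alpha\log(1/\alpha)})\bigr)$ examples.
\end{enumerate}
\end{theorem}

Together, the two theorems determine the sample complexity of a profile.

\begin{corollary}
\label{cor:profile}
Consider a profile with $\gamma_i\le1/2$ and $\epsilon_i\le\min\{c,\epsilon_{\min}^{1/4}\}$ for all $i$, and let
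\[
m^*=\max_i\ \frac{1}{\gamma_i\epsilon_i^2}\Bigl(\frac1{\epsilon_i}+\frac1{\sqrt{\epsilon_{\min}}}\Bigr).
\]
For every finite $\Gamma$ the profile can be met with $\tO(m^*)$ examples. For some $\Gamma$ of size $O(1/\epsilon_{\min}+1/\gamma_{\min})$ it requires $\widetilde\Omega(m^*)$ examples.
\end{corollary}

\begin{corollary}
\label{cor:sqrt}
Some learner guarantees $\err(h,U)\le\tO(m_U^{-1/3})$ simultaneously for all $U$ with $m_U\ge\sqrt m$. For no fixed $b\in(0,1/2)$ can this be guaranteed for all $U$ with $m_U\ge m^b$, even when $|\Gamma|=O(m)$.
\end{corollary}

\begin{corollary}
\label{cor:vc}
Theorem~\ref{thm:upper} holds for an infinite collection $\Gamma$ of VC-dimension $d$, with a hidden factor polynomial in $d$ and $\log(m/\delta)$.
\end{corollary}

For comparison, the bound $\tO(1/K+\sqrt{K/m_U})$ obtained from \cite{NRRX} meets a profile with $\tO(\max_i 1/(\gamma_i\epsilon_i^2\epsilon_{\min}))$ examples. Corollary~\ref{cor:profile} improves on this by a factor of up to $\epsilon_{\min}^{-1/2}$. The table shows the errors, up to logarithmic factors, when the largest subpopulations receive their optimal error $m^{-1/3}$.

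\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|ccc}
expected examples & earlier bound & Theorem~\ref{thm:upper} & lower bound\\ \hline
$m^{1/2}\le m_U\le m/2$ & $m^{1/6}m_U^{-1/2}$ & $m_U^{-1/3}$ & $m_U^{-1/3}$\\
$m^{1/3}\le m_U\le m^{1/2}$ & $m^{1/6}m_U^{-1/2}$ & $m^{1/12}m_U^{-1/2}$ & $m^{1/12}m_U^{-1/2}$
\end{tabular}
\end{center}

In the second row the optimal error \emph{increases} with $m$ for fixed $m_U$. Thus, if additional data on the majority is used to calibrate the majority optimally, the best guarantee for a minority of fixed sample size gets worse. The next sections describe the arguments, and the appendix contains complete proofs.

\section{From Miscalibration to Weak Prediction}
\label{sec:key}

We begin with the calculation behind Theorem~\ref{thm:upper}. Suppose that $U$ is spread evenly over $K\ge m_U^{1/3}$ categories, each with bias $\pm\eta$, where $\eta$ is below the noise level $\sqrt{K/m_U}$. No single bias can be estimated. Still, the sign of the empirical bias of a category has correlation about $\eta^2\sqrt{m_U/K}$ with the residual. This correlation exceeds the rounding error $1/K$ once $\eta\ge m_U^{-1/3}$. It exceeds the sampling error $m_U^{-1/2}$ once $\eta\ge K^{1/4}m_U^{-1/2}$. These are the two main terms of the theorem.

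To use the calculation we need a single weak predictor that works for overlapping subpopulations, and for every reweighting of the domain that the learner may later choose. We now set up this statement.

We split the sample into $\tO(1)$ \emph{batches} of size $n$, where $n$ is a power of two and $m\lesssim n$. To handle randomization, we attach independent uniform seeds to each individual. We write $z=(x,\text{seeds})\in\Omega$ and let $P$ be the law of $z$. A randomized function of $x$ is then an ordinary function of $z$, and each newly learned function uses a new seed.

Fix a \emph{base predictor} $\ell:\Omega\to[0,1]$, with residual $r=y-\ell(z)$. Let $K=2^J$, and for each \emph{scale} $j=0,\dots,J$ let
\[
v_j(z)=2^{-j}\lfloor2^j\ell(z)\rfloor .
\]
The categories of scale $j$ are the sets $A=\{z:x\in U,\ v_j(z)=v\}$. We index them by $(U,j,v)$ and denote their collection by $\A_j$. Let $\A$ consist of all these categories and all subpopulations. By Bernstein's inequality, one batch provides, with high probability, numbers $n_A$ with
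\begin{equation}
\label{eq:counts}
nP(A)+C\log M\le n_A\lesssim nP(A)+1\qquad(A\in\A).
\end{equation}
(Take twice the observed count plus a large multiple of $\log M$.) Define
\[
s_A=\sqrt{n_A}+\frac{n_A}K,\qquad \sigma_A=\frac{s_A}n,\qquad H_A(b)=\frac{b^2}{\sigma_A+|b|}.
\]
The cost $H_A$ of a bias is quadratic below the noise level $\sigma_A$ and linear above it. It is convex, and
\begin{equation}
\label{eq:huber}
H_A(b)\le|b|,\qquad H_A(ab)\le aH_A(b)\ \ (0\le a\le1),\qquad H_A\Bigl(\sum_{i=1}^kb_i\Bigr)\le k\sum_{i=1}^kH_A(b_i).
\end{equation}

\begin{definition}[Tests, prices and gates]
The set of \emph{tests} $\F$ is the convex hull of the functions $\pm n\one_A/\sqrt{n_A}$, $A\in\A$.

A \emph{price} is a vector $\omega\in[0,\infty)^\Gamma$ with $\sum_U\omega_U\sqrt{n_U}\le n$. We write $\omega_A=\omega_U$ for a category $A$ of $U$. The function $w=\sum_U\omega_U\one_U$ lies in $\F$ and equals $\sum_{A\in\A_j}\omega_A\one_A$ for each $j$.

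A \emph{gate} of level $W\in[1,M^C]$ is a map $G:\Omega\times\mathbb R^3\to[0,1]$ such that each $G(z,\cdot)$ is $(C/W)$-Lipschitz, vanishes at the origin, and vanishes when its third argument has absolute value at least $W$.
\end{definition}

A gate turns two tests and a price into a weight function on $\Omega$. The following lemma is the core of the upper bound. It bounds the cost of miscalibration under any such weights by the mass of one nonnegative function $\xi$, and it realizes this mass as the correlation of one weak predictor $\zeta$ with the residual.

\begin{lemma}
\label{lem:key}
There is $L_0\lesssim1$ such that the following holds. Fix $\ell$, counts satisfying \eqref{eq:counts}, a scale $j$, and gates $G,G'$ of level $W$. From three batches one can learn $\xi:\Omega\to[0,2]$ and $\zeta:\Omega\to[-1,1]$ such that, with high probability, for all $f_1,f_2\in\F$ and all prices $\omega$, the weights $g=G(\cdot,f_1,f_2,w)$ and $g'=G'(\cdot,f_1,f_2,w)$ satisfy
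\begin{align}
\sum_{A\in\A_j}\omega_AH_A\bigl(\E[g\one_Ar]\bigr)&\le L_0+L_0W\,\E[g\xi],\label{eq:keya}\\
W\,\E[g'\xi]&\le L_0+2W\,\E[g'\zeta r].\label{eq:keyb}
\end{align}
\end{lemma}

In the proof, each weight function $g$ has its own weak predictor, built from the empirical biases of the categories. We show that these weak predictors form a class of the same statistical complexity as $\F$. One further predictor can then be calibrated against all of them.

\section{Learning by Adaptive Rounding}
\label{sec:learn}

The learner works in \emph{phases}. A phase starts with a set $R\subseteq\Omega$ of individuals who have no prediction yet and a bound $P(R)\le\rho$, where $1/n\le\rho\le1$. It learns a base predictor, and then gives some members of $R$ one of the rounded values $v_0(z),\dots,v_J(z)$. The only decision is how coarsely to round.

This decision is made in a game against weights on the categories and subpopulations. A \emph{state} of the game consists of tests $\phi_0,\dots,\phi_J\in\F$ and nonnegative vectors $\omega^0=0,\omega^1,\dots,\omega^J$ whose sum is a price, such that
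\begin{equation}
\label{eq:state}
\E|\phi_J|\le K,\qquad \sum_U\omega^j_UP(U)\le2^j\quad\text{for all }j.
\end{equation}
Let $c_0=1/(2J+2)$. The next lemma says that every state has a good response.

\begin{lemma}
\label{lem:response}
From $\tO(1)$ batches one can learn $\ell$, the counts, and a rule that maps states to functions $h_0,\dots,h_J\ge0$ with $\sum_jh_j\le\one_R$, such that with high probability every state satisfies
\begin{gather}
\textstyle\sum_j\E[h_j]\ge c_0\bigl(P(R)-\rho/2\bigr),\label{eq:cover}\\
\sum_j\E[\phi_jh_j(y-v_j)]+\sum_j\sum_{A\in\A_j}\omega_A^jH_A\bigl(\E[h_j\one_A(y-v_j)]\bigr)\le\tO(1).\label{eq:lagrange}
\end{gather}
\end{lemma}

Here $h_j(z)$ is the probability of predicting $v_j(z)$. The rule looks for a scale $j$ at which $|\phi_j|$ is small and $|\phi_{j-1}|$ is large. Rounding at scale $j$ then adds little to the first sum. The rule also puts some weight on scale $j-1$, where $\zeta$ indicates that the residual has the sign opposite to $\phi_{j-1}$. This makes a negative contribution to the first sum, which by Lemma~\ref{lem:key} pays for the second sum.

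The game also needs feedback on the quadratic costs. A single example cannot provide it, so we test blocks of rounds. Let
\[
\beta_{U,j}=\sqrt{n_U}+2^{-j}n_U .
\]

\begin{lemma}
\label{lem:alarm}
Fix $U$, $j$, an integer $n'\le n$ and $\bar h:\Omega\to[0,1]$. For the categories $A$ of $U$ at scale $j$, let $B_A=n'\,\E[\bar h\one_A(y-v_j)]$ and $Q=\sum_AB_A^2/(s_A+|B_A|)$. There is a procedure that uses $2n'$ fresh examples and may raise an \emph{alarm}, such that with high probability an alarm implies $Q\ge\beta_{U,j}$, and no alarm implies $Q\lesssim\beta_{U,j}$.
\end{lemma}

We play the game for $n$ rounds with multiplicative weights, and double a weight of $U$ whenever a dyadic block of rounds raises an alarm for $U$. By \eqref{eq:lagrange} the total weight grows slowly, so each subpopulation has few alarms. Averaging the responses gives the guarantee of a phase. Write
\[
\mathcal E(u)=u/K+u^{2/3}+K^{1/4}u^{1/2}+K^{1/2}u^{1/4}.
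\]

\begin{lemma}
\label{lem:phase}
Using $\tO(1)$ batches, a phase assigns predictions to part of $R$. With high probability the unassigned part has probability at most $(1-c_0/2)\rho$, and for every $U\in\Gamma$,
\[
n\sum_v\bigl|\E[\one\{x\in U,\ z\text{ is assigned }v\}(y-v)]\bigr|\lesssim\mathcal E\bigl(nP(U)+1\bigr).
\]
\end{lemma}

After $O(J\log n)$ phases the unassigned individuals have negligible probability, and Theorem~\ref{thm:upper} follows.

\section{Lower Bound}
\label{sec:lower}

The hard instance for Theorem~\ref{thm:lower} is a grid with $k=\widetilde\Theta(1/\alpha)$ rows, in which the probability of a positive outcome increases from row to row. The large subpopulations are built from rows, and they force the prediction to identify the row of almost every individual. The small subpopulations are the columns, so a typical column is split into $k$ categories.

We then perturb the outcomes in one column by $\pm2\beta$, with a random sign in each row. A coarse predictor would average the perturbation out, but a predictor that identifies rows has error above $\beta$ on that column. The learner must therefore notice the perturbation, which takes $\Omega(\sqrt k/\beta^2)$ examples from the column.

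\section{Discussion and Future Work}

With a finite sample, the tolerance granted to the largest subpopulations limits what can be promised to the smallest. We determined this limit, up to logarithmic factors, for all profiles with $\epsilon_i\le\epsilon_{\min}^{1/4}$. This range contains the point $\epsilon_i=\sqrt{\epsilon_{\min}}$ at which the trade-off begins.

Our bounds do not match outside this range, that is, for subpopulations with fewer examples than there are prediction values. The gap is the term $K^{1/2}m_U^{-3/4}$ of Theorem~\ref{thm:upper}. We have also not optimized the dependence on $\log|\Gamma|$. Finally, our result is statistical: the learner enumerates exponentially large nets, and its output is randomized. It is open whether the same trade-off can be attained in polynomial time, or by a deterministic predictor on arbitrary distributions, as \cite{NR} does for a single tolerance.

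\appendix

\section{Useful Definitions \& Theorems}
\label{app:tools}

We write $\hat P$ and $\hat\E$ for the empirical distribution and empirical mean of a batch. The norm $\|f\|$ is that of $L_2(\mu)$, where $\mu$ is $P$ or $P+\hat P$, as indicated.

\begin{lemma}[Maurey, see \cite{Pis}]
\label{lem:maurey}
Let $f=\sum_i\lambda_ie_i$ with $\sum_i|\lambda_i|\le1$ and $\|e_i\|\le B$. For every $N$, some average $f_N$ of $N$ elements of $\{0,\pm e_i\}$ satisfies $\|f-f_N\|^2\le B^2/N$.
\end{lemma}

\begin{lemma}
\label{lem:wealth}
Let $u_1,\dots,u_n$ be adapted with $|u_t|\le1/2$, and let $\E_t$ be the expectation given the past. With probability at least $1-e^{-\kappa}$,
\[
\textstyle\sum_t\E_tu_t\le\sum_t\ln(1+u_t)+2\sum_t\E_tu_t^2+\kappa .
\]
\end{lemma}
\begin{proof}
Since $(1+u)^{-1}\le1-u+2u^2$, the variable $\exp\sum_t(\E_tu_t-2\E_tu_t^2-\ln(1+u_t))$ has mean at most $1$. Apply Markov's inequality.
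\end{proof}

We use function classes graded by their number of parameters.

\begin{definition}[Dictionary]
A \emph{dictionary} is a sequence $\Dic_1\subseteq\dots\subseteq\Dic_n$ of sets of functions bounded by $M^C$, such that for every $\epsilon\in(0,1]$ the set $\Dic_N$ has an $\epsilon$-net in the supremum norm of size at most $(M/\epsilon)^{CN}$. A linear functional $\nu$ is \emph{small} on $\Dic$ if $|\nu(f)|\le2\|f\|$ for all $f$, and
\[
|\nu(f)|\lesssim\sqrt{N/n}\,\|f\|+1\qquad\text{for all }N\le n,\ f\in\Dic_N .
\]
\end{definition}

All our dictionaries arise from a bounded number of the following operations. In each case a net is obtained by discretizing the parameters.
\begin{itemize}
\item Take the combinations, with coefficients bounded by $M^C$, of at most $N$ functions from a list of $M^C$ functions bounded by $M^C$. The list may depend on a member of another dictionary at level $N$, provided the dependence is $M^C$-Lipschitz in the supremum norm.
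\item Apply a fixed map $\Psi(z,\cdot)$, bounded by $M^C$ and $M^C$-Lipschitz on the relevant range, to the values at $z$ of a bounded number of dictionary members. This includes differences and products.
\item Take a union of at most $M^C$ dictionaries.
\end{itemize}

\begin{lemma}[Learning]
\label{lem:learn}
Let $\Dic$ be a known dictionary on $\Omega\times[0,1]$. From one batch one can learn $q:\Omega\to[0,1]$ such that, with high probability, $f\mapsto\E[f(z,q(z))(y-q(z))]$ is small on $\Dic$, with $\|f\|^2=\E f(z,q(z))^2$.
\end{lemma}
\begin{proof}
We use defensive forecasting \cite{VTS}. It suffices to treat a $1$-net of each $\Dic_N$. For each $N$, each $f$ in the net, each sign, and each power of two $\eta\in[M^{-C},1]$, create a bettor $a=\clip_{1/4}(\pm\eta f)$. Give it initial wealth $\exp(-CN\log M)$, so that the total wealth is at most $1$.

In round $t$, let $F_t(z,v)$ be the wealth-weighted average of $a(z,v)$. If $F_t(z,0)\le0$, predict $0$. Otherwise, if $F_t(z,1)\ge0$, predict $1$. In the remaining case $F_t(z,\cdot)$ changes sign between two adjacent multiples of $1/n$, and we randomize between them so that $F_t(z,v)$ has mean zero. In all cases $\E_v[F_t(z,v)(y-v)]\le1/n$ for both values of $y$. Draw an example and a prediction $v_t$, and multiply each wealth by $1+a(z_t,v_t)(y_t-v_t)$.

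The final total wealth has mean at most $(1+1/n)^n\le e$, so with high probability it is at most $M^C$. Let $q$ apply the rule of a uniformly random round. Lemma~\ref{lem:wealth} and a union bound give, for every bettor of level $N$,
\[
\E[a(z,q)(y-q)]\le2\E[a(z,q)^2]+\tO(N/n).
\]
Since $|u-\clip_{1/4}(u)|\le u^2$, we get $|\E[f(z,q)(y-q)]|\le3\eta\|f\|^2+\tO(N/(\eta n))$. Choose $\eta$ within a factor of two of $\min\{1,\sqrt{N/n}/\|f\|\}$.
\end{proof}

\begin{lemma}[Sampling]
\label{lem:sample}
Fix $q:\Omega\to[0,1]$ and a dictionary $\Dic$ on $\Omega$, and draw a fresh batch. With high probability $f\mapsto(\hat\E-\E)[f(y-q)]$ is small on $\Dic$, with $\mu=P+\hat P$.
\end{lemma}
\begin{proof}
This is a standard self-normalized bound (compare \cite{BT}). For all real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$. Take $u=\pm\eta f(y-q)$. By Markov's inequality, $(\hat\E-\E)u\le\eta^2\|f\|^2/2+\kappa/n$ with probability at least $1-e^{-\kappa}$. Take a union bound over the nets and the values of $\eta$, and choose $\eta$ as in the previous proof.
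\end{proof}

Call $f$ \emph{simple} for $\Dic$ if $\|f\|^2\lesssim n$ and, for every power of two $N\le n$, some $f_N\in\Dic_N$ satisfies $\|f-f_N\|^2\lesssim n/N$. Let $\Delta\Dic$ be the dictionary of differences of two members of $\Dic_N\cup\{0\}$.

\begin{lemma}[Chaining]
\label{lem:chain}
If $\nu$ is small on $\Delta\Dic$ and $f$ is simple for $\Dic$, then $|\nu(f)|\lesssim1$.
\end{lemma}
\begin{proof}
Write $f=f_1+\sum_{N<n}(f_{2N}-f_N)+(f-f_n)$, summing over powers of two. The value of $\nu$ on each of these $O(\log n)$ terms is $\tO(1)$ in absolute value.
\end{proof}

Let $\mathcal S$ be the dictionary of combinations of at most $N$ indicators $\one_A$, $A\in\A$. By \eqref{eq:counts} and Bernstein's inequality, with high probability
\begin{equation}
\label{eq:mu}
\mu(A)\le4n_A/n\qquad(A\in\A).
\end{equation}
Then $\|n\one_A/\sqrt{n_A}\|^2\le4n$, and by Lemma~\ref{lem:maurey} every test is simple for $\mathcal S$. Consequently, if $\Psi(z,\cdot)$ is $\tO(1)$-Lipschitz and vanishes at the origin, then $\Psi$ applied to tests is simple for the dictionary $\Psi(\mathcal S)$.

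\section{Proofs for Section~\ref{sec:key}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We suppress the argument $z$ of the gates. Let $\mathbf f,\mathbf f'$ range over triples from $\mathcal S_N$ and $u$ over $\mathcal S_N$. Let $\Dic$ be the dictionary consisting of the functions
\[
G(\mathbf f)\clip_W(u),\qquad u\cdot(G(\mathbf f)-G(\mathbf f')),\qquad W\sign(v-\ell)\,G'(\mathbf f),
\]
where $v$ is the prediction argument. On the first batch, learn $q$ by Lemma~\ref{lem:learn} for $\Delta\Dic$. Let $\hat P$ be the second batch, let $\mu=P+\hat P$, and put
\[
\nu(f)=\E[f(y-q)],\qquad\hat\nu(f)=\hat\E[f(y-q)].
\]
By Lemmas~\ref{lem:learn} and~\ref{lem:sample}, with high probability both are small on $\Delta\Dic$ (with $v=q(z)$), and \eqref{eq:mu} holds. Steps 1--3 are deterministic consequences of this event. They hold for all $f_1,f_2,\omega$ and for each $\nu_*\in\{\nu,\hat\nu\}$. Sums over $A$ range over $\A_j$. We use repeatedly that $w<W$ wherever $g\ne0$.

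\medskip\noindent\emph{Step 1: biases above the noise level have small total price.}
If $u\in\F$ and $|u|\le w$, then $gu=G(f_1,f_2,w)\clip_W(u)$. This is an $O(1)$-Lipschitz function of four tests that vanishes at the origin. By Lemma~\ref{lem:chain}, $|\nu_*(gu)|\le L_1$ for a fixed $1\le L_1\lesssim1$.

Let $\mathcal B=\{A:|\nu_*(g\one_A)|>L_1\sigma_A\}$ and $\kappa=\min\{1,1/\sum_{\mathcal B}\omega_A\sigma_A\}$. The function $u=\kappa\sum_{\mathcal B}\sign(\nu_*(g\one_A))\omega_A\one_A$ satisfies $|u|\le w$, and lies in $\F$ because $\sigma_A\ge\sqrt{n_A}/n$. If $\kappa<1$ then $\nu_*(gu)>L_1$, which is impossible. So $\kappa=1$ and
\begin{equation}
\label{eq:excess}
\sum_{A\in\mathcal B}\omega_A|\nu_*(g\one_A)|\le L_1 .
\end{equation}

\noindent\emph{Step 2: the biases are stable under approximation of $g$.}
For each power of two $N\le n$, let $f_{1,N},f_{2,N},w_N\in\mathcal S_N$ be the approximations from Lemma~\ref{lem:maurey}, and let $g_N=G(f_{1,N},f_{2,N},w_N)$. Pointwise,
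\[
(W+w)|g-g_N|\le C\bigl(|f_1-f_{1,N}|+|f_2-f_{2,N}|+|w-w_N|\bigr).
\]
Where $w\le2W$ this is the Lipschitz property. Where $w>2W$ we have $g=0$, and $g_N\ne0$ forces $|w-w_N|\ge w/2$. Hence
\begin{equation}
\label{eq:gN}
\|(W+w)(g-g_N)\|^2\le Cn/N .
\end{equation}

Fix $N$ and put $d_A=\nu_*((g-g_N)\one_A)$. We claim that for a fixed $L_2\lesssim1$,
\begin{equation}
\label{eq:dual}
\sum_A\omega_A\theta_Ad_A\le L_2\qquad\text{whenever }|\theta_A|\le1\text{ and }\sum_A\omega_A\theta_A^2\le NW .
\end{equation}
The left side is $\nu_*(u(g-g_N))$, where $u=\sum_A\omega_A\theta_A\one_A$ satisfies $|u|\le w$. Form a random function $\tilde u$ by keeping each term of $u$ independently with probability
\[
\pi_A=\min\{1,\ \omega_A\theta_A^2/W+1/|\A|\}
\]
and dividing it by $\pi_A$. Write $\E'$ for the expectation over this choice. Then $\E'\tilde u=u$, the coefficients of $\tilde u$ are at most $n|\A|$, and its number of terms $k$ has $\E'k\le N+1$. Moreover, pointwise,
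\[
\E'\tilde u^2\le u^2+\sum_{A:\pi_A<1}\frac{\omega_A^2\theta_A^2}{\pi_A}\one_A\le w^2+Ww .
\]
Let $N\le N'<n$ be a power of two and $e=g_{2N'}-g_{N'}$. Smallness gives $|\nu_*(\tilde ue)|\lesssim\sqrt{(k+2N')/n}\,\|\tilde ue\|+1$; for $k>n$ this follows from $|\nu_*(f)|\le2\|f\|$. By Cauchy--Schwarz and \eqref{eq:gN},
\[
|\nu_*(ue)|\le\E'|\nu_*(\tilde ue)|\lesssim\sqrt{N'/n}\,\|(W+w)e\|+1\lesssim1 .
\]
Also $|\nu_*(u(g-g_n))|\le2\|w(g-g_n)\|\le C$. Summing over $N'$ proves \eqref{eq:dual}.

Now let $\tau=L_2/(NW)$, $\theta_A=\clip_1(d_A/\tau)$ and $S=\sum_A\omega_A\theta_A^2$, so that $\sum_A\omega_A\theta_Ad_A\ge\tau S$. If $S>NW$, then \eqref{eq:dual} applied to $\theta\sqrt{NW/S}$ gives $L_2\ge\tau\sqrt{NWS}>L_2$, a contradiction. So \eqref{eq:dual} applies to $\theta$ itself, and yields
\begin{equation}
\label{eq:split}
\sum_{|d_A|>\tau}\omega_A|d_A|\le L_2,\qquad\sum_{|d_A|\le\tau}\omega_Ad_A^2\le\frac{L_2^2}{NW}.
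\end{equation}

\noindent\emph{Step 3: the weak predictor of $g$ is simple.}
Define
\[
t_A[g]=\clip_{L_1}\bigl(\nu_*(g\one_A)/\sigma_A\bigr),\qquad Y[g]=\sum_A\omega_At_A[g]\one_A,\qquad F_*=g\,Y[g].
\]
Then $|F_*|\le L_1wg\le L_1Wg$, and in particular $\|F_*\|^2\lesssim n$. Note that $|t_A[g]-t_A[g_N]|\le|d_A|/\sigma_A$. Write $Y[g]-Y[g_N]=u'+u''$, where $u'$ collects the categories with $|d_A|>\tau$. By \eqref{eq:split}, $u'\in L_2\F$. By Cauchy--Schwarz, $(u'')^2\le w\sum_{|d_A|\le\tau}\omega_Ad_A^2\one_A/\sigma_A^2$. Since $\mu(A)/\sigma_A^2\le4n$,
\[
\|gu''\|^2\le4nW\sum_{|d_A|\le\tau}\omega_Ad_A^2\lesssim n/N .
\]

Next, $Y[g_N]=\sum_U\omega_Uk_U[g_N]$, where $k_U[g_N]$ is the sum of $t_A[g_N]\one_A$ over the categories of $U$, so that $|k_U[g_N]|\le L_1\one_U$. Since $\omega$ is a price, Lemma~\ref{lem:maurey} gives a combination $\tilde Y$ of at most $N$ of the functions $k_U[g_N]$ with $\|Y[g_N]-\tilde Y\|^2\lesssim n/N$. It also gives $\tilde u'\in\mathcal S_N$ with $\|u'-\tilde u'\|^2\lesssim n/N$. Put
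\[
F_{*,N}=g_N\clip_{L_1W}(\tilde Y+\tilde u').
\]
Because $|Y[g]|\le L_1W$ wherever $g\ne0$,
\[
\|F_*-F_{*,N}\|\le\|g(Y[g]-\tilde Y-\tilde u')\|+L_1W\|g-g_N\|\lesssim\sqrt{n/N}.
\]
The map $g_N\mapsto k_U[g_N]$ is $n$-Lipschitz in the supremum norm. Therefore all functions of the form $F_{*,N}$, with $g_N$ ranging over $G(\mathcal S_N^3)$, make up a dictionary $\Dic[\nu_*]$. This dictionary does not depend on $f_1,f_2,\omega$, and $F_*$ is simple for it.

\medskip\noindent\emph{Step 4: one predictor captures all the weak predictors.}
Write $t_A,F$ for the objects of Step 3 with $\nu_*=\nu$, and $\hat t_A,\hat F$ for those with $\nu_*=\hat\nu$. The dictionary $\Dic[\nu]$ is independent of the second batch. By Lemmas~\ref{lem:sample} and~\ref{lem:chain}, with high probability $|\nu(F)-\hat\nu(F)|\lesssim1$ for all $f_1,f_2,\omega$.

The dictionary $\Dic[\hat\nu]$ is known to the learner. On the third batch, learn $q'$ by Lemma~\ref{lem:learn} for the union of $\Delta\Dic[\hat\nu]$ and $\Delta\Dic$. By Lemma~\ref{lem:chain}, with high probability $|\E[\hat F(y-q')]|\lesssim1$ for all $f_1,f_2,\omega$. Define
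\[
\xi=|q-\ell|+|q'-\ell|,\qquad\zeta=\tfrac12\bigl(\sign(q-\ell)+\sign(q'-\ell)\bigr).
\]

By \eqref{eq:excess}, both $\hat\nu(F)=\sum_A\omega_At_A\hat\nu(g\one_A)$ and $\nu(\hat F)=\sum_A\omega_A\hat t_A\nu(g\one_A)$ are within $L_1^2$ of $\sum_A\omega_A\sigma_At_A\hat t_A$. Since $H_A(b)\le b\clip_{L_1}(b/\sigma_A)$, we obtain
\begin{align*}
\sum_A\omega_AH_A(\nu(g\one_A))&\le\nu(F)\le\nu(\hat F)+\tO(1)\\
&\le\E[\hat F(q'-q)]+\tO(1)\le L_1W\E[g\xi]+\tO(1).
\end{align*}
Moreover $\E[g\one_Ar]=\nu(g\one_A)+\E[g\one_A(q-\ell)]$, and
\[
\sum_A\omega_A|\E[g\one_A(q-\ell)]|\le\E[wg\xi]\le W\E[g\xi].
\]
Together with \eqref{eq:huber}, this proves \eqref{eq:keya}.

Finally,
\[
W\E[g'|q-\ell|]=W\E[g'\sign(q-\ell)\,r]-\E[W\sign(q-\ell)g'(y-q)].
\]
The function $W\sign(q-\ell)g'$ is simple for $\Dic$, so the last term is $\tO(1)$ in absolute value by Lemma~\ref{lem:chain}. The same holds for $q'$. Adding the two identities proves \eqref{eq:keyb}.
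\end{proof}

\section{Proofs for Section~\ref{sec:learn}}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
\emph{The rule.}
Let $\Lambda(u)=\min\{1,\max\{0,|u|-1\}\}$, which is $0$ for $|u|\le1$ and $1$ for $|u|\ge2$. We may assume $L_0\ge1$. For $1\le j\le J+1$ set
\[
W_j=\frac{16J\,2^j}\rho,\qquad k^*=\lceil\log_2W_J\rceil,\qquad T_{j-1}=8(k^*+2)L_0W_j .
\]
Thus $\rho\,2^{-j}T_j\lesssim1$. Given a state, let $u_j=\Lambda(\phi_j/T_j)$, let $w_j=\sum_U(\omega_U^{j-1}+\omega_U^j)\one_U$ for $j\ge1$, and define
\[
a_0=\one_R(1-u_0),\qquad a_j=\one_R\,u_{j-1}(1-u_j)\bigl(1-\Lambda(2w_j/W_j)\bigr)\quad(1\le j\le J).
\]

Each of the functions $\phi_ja_j$ and $T_{j-1}\sign(\phi_{j-1})a_j$ is a fixed $\tO(1)$-Lipschitz function of at most three tests, and vanishes at the origin. We learn $\ell$ by Lemma~\ref{lem:learn}, for the union of the difference dictionaries of these maps applied to $\mathcal S$. For this purpose the indicator of a category is read as a function of $x$ and of the prediction argument, so the dictionary is known in advance. We then obtain the counts. By Lemma~\ref{lem:chain}, with high probability every state satisfies
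\begin{equation}
\label{eq:base}
|\E[\phi_ja_jr]|\lesssim1,\qquad|\E[T_{j-1}\sign(\phi_{j-1})a_jr]|\lesssim1 .
\end{equation}

For $1\le j\le J$ we define gates $g_{j,0},\dots,g_{j,k^*}$ of level $W_j$, with arguments $(\phi_{j-1},\phi_j,w_j)$. Let $g_{j,0}=a_j$. Given $g_{j,k-1}$, apply Lemma~\ref{lem:key} on new batches with $G=g_{j,k-1}$ and $G'=a_j$. Use scale $j$ if $k=1$ and scale $j-1$ otherwise. Call the result $\xi_{j,k},\zeta_{j,k}$, and let
\[
g_{j,k}=2^{-k}a_j\cdot\frac{T_{j-1}}{|\phi_{j-1}|}\cdot\frac{1-\sign(\phi_{j-1})\zeta_{j,k}}2,
\]
with value $0$ where $a_j=0$. Since $a_j$ vanishes for $|\phi_{j-1}|\le T_{j-1}$, and $T_{j-1}\ge W_j$, this is again a gate, with the same absolute Lipschitz constant for all $k$. Also $g_{j,k}\le2^{-k}a_j$. The response is
\[
h_j=c_0\Bigl(a_j+\sum_{k=1}^{k^*}g_{j+1,k}\Bigr)\quad(j<J),\qquad h_J=c_0a_J .
\]
It satisfies $\sum_jh_j\le2c_0\sum_ja_j\le\one_R$.

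\medskip\noindent\emph{Proof of \eqref{eq:cover}.}
By \eqref{eq:state} and Markov's inequality, $P(w_j>W_j/2)\le\rho/(4J)$ and $P(|\phi_J|>T_J)\le\rho/4$. At a point of $R$ outside these events we have $u_J=0$ and $a_j\ge u_{j-1}-u_j$ for $j\ge1$. Hence $\sum_ja_j\ge1$ there, and \eqref{eq:cover} follows.

\medskip\noindent\emph{Proof of \eqref{eq:lagrange}.}
Write $y-v_j=r+(\ell-v_j)$, where $|\ell-v_j|\le2^{-j}$. Since $|\phi_ja_j|\le2T_j\one_R$, \eqref{eq:base} gives $\E[\phi_ja_j(y-v_j)]\le\tO(1)$. For $k\ge1$,
\[
\phi_{j-1}g_{j,k}=2^{-k-1}T_{j-1}a_j\bigl(\sign(\phi_{j-1})-\zeta_{j,k}\bigr).
\]
This is bounded by $T_{j-1}\one_R$, so the rounding term again contributes $\tO(1)$. By \eqref{eq:base}, \eqref{eq:keyb} and $T_{j-1}\lesssim W_j$,
\[
\E[\phi_{j-1}g_{j,k}(y-v_{j-1})]\le\tO(1)-2^{-k-2}T_{j-1}\E[a_j\xi_{j,k}].
\]
So the first sum in \eqref{eq:lagrange} is at most $\tO(1)-\Xi$, where
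\[
\Xi=c_0\sum_{j=1}^J\sum_{k=1}^{k^*}2^{-k-2}T_{j-1}\E[a_j\xi_{j,k}].
\]

In the second sum, scale $0$ does not appear, since $\omega^0=0$. For $j\ge1$, split $\E[h_j\one_A(y-v_j)]$ into at most $k^*+2$ terms: the rounding term $\E[h_j\one_A(\ell-v_j)]$, and a term $c_0\E[g\one_Ar]$ for each gate $g$ that occurs in $h_j$. By \eqref{eq:huber} we may bound their costs separately, at the expense of a factor $k^*+2$.
\begin{itemize}
\item The rounding terms of scale $j$ cost at most $2^{-j}\sum_U\omega_U^jP(U)\le1$.
\item The last gate $g_{j,k^*}$ costs at most $\E[w_jg_{j,k^*}]\le W_j2^{-k^*}\le1$.
\item For $1\le k\le k^*$, apply \eqref{eq:keya} with the price $\omega^{j-1}+\omega^j$. The gate $g_{j,k-1}$ costs at most $c_0L_0\bigl(1+2^{-k+1}W_j\E[a_j\xi_{j,k}]\bigr)$.
\end{itemize}
Since $(k^*+2)L_02^{-k+1}W_j=2^{-k-2}T_{j-1}$, the second sum is at most $\tO(1)+\Xi$. Adding the two bounds proves \eqref{eq:lagrange}.
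\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alarm}]
Let $X_A$ and $X'_A$ be the sums of $\bar h\one_A(y-v_j)$ over the first and second halves of the examples. Both have mean $B_A$. By Bernstein's inequality, with high probability $|X_A-B_A|\le Ls_A$ for all $A$, where $L=C\log M$. Let
\[
Z=\sum_A\clip_{3L}(X_A/s_A)\,X'_A .
\]
The categories are disjoint subsets of $U$. So, given the first half, $Z$ is a sum of $n'$ independent terms bounded by $3L\one_U$. With high probability it is within $\tO(\sqrt{n_U})$ of $\sum_A\clip_{3L}(X_A/s_A)B_A$.

If $|B_A|>2Ls_A$, the term of $A$ in this sum lies between $L|B_A|$ and $3L|B_A|$. For the other categories the clipping is inactive. Their total $\sum X_AB_A/s_A$ is a sum of $n'$ independent terms bounded by $2L\one_U$, so with high probability it is within $\tO(\sqrt{n_U})$ of $\sum B_A^2/s_A$. Comparing with $Q$ term by term gives, for some $L'\lesssim1$,
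\[
Q-L'\sqrt{n_U}\le Z\le L'Q+L'\sqrt{n_U}.
\]
Raise an alarm if $Z>2L'\beta_{U,j}$. Both claims follow from $\beta_{U,j}\ge\sqrt{n_U}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
\emph{The game.}
Condition on \eqref{eq:counts} and on the event of Lemma~\ref{lem:response}. Keep two weights $\lambda_A^\pm$ for each category, and a weight $\lambda_{U,j,l}$ for each $U$, $1\le j\le J$ and $0\le l\le\log_2n$. All weights start at $1$. Let $\Phi_t$ be their total at the start of round $t\le n$. The state in that round is
\[
\phi_j=\frac1{\Phi_t}\sum_{A\in\A_j}\frac{\lambda_A^+-\lambda_A^-}{\sigma_A}\one_A,\qquad\omega_U^j=\frac n{\Phi_t\,\beta_{U,j}}\sum_l\lambda_{U,j,l}.
\]
It is a valid state, because $s_A\ge\max\{\sqrt{n_A},nP(A)/K\}$ and $\beta_{U,j}\ge\max\{\sqrt{n_U},2^{-j}nP(U)\}$. Let $h_{j,t}$ be the response, and for $A\in\A_j$ let $b_{A,t}=\E[h_{j,t}\one_A(y-v_j)]$.

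Draw a fresh example $(z,y)$ and multiply $\lambda_A^\pm$ by $1\pm h_{j,t}(z)\one_A(z)(y-v_j(z))/s_A$. Then, for each dyadic block $I$ of rounds that ends at $t$, with $|I|=2^l$, draw $2|I|$ fresh examples. On them run Lemma~\ref{lem:alarm} for every $(U,j)$ with $j\ge1$, taking $\bar h=|I|^{-1}\sum_{t'\in I}h_{j,t'}$. Double $\lambda_{U,j,l}$ if there is an alarm. The game uses $O(n\log n)$ examples.

At the end, $z$ is assigned the value $v_j(z)$ with probability $\frac1n\sum_th_{j,t}(z)$. By \eqref{eq:cover}, the unassigned part of $R$ has probability at most $(1-c_0)P(R)+c_0\rho/2\le(1-c_0/2)\rho$.

\medskip\noindent\emph{The total weight is small.}
Let $V_t$ and $V'_t$ be the first and second sums of \eqref{eq:lagrange} in round $t$. The expected increase of $\sum_A(\lambda_A^++\lambda_A^-)$ in that round is $\Phi_tV_t/n$. Also
\[
\frac{\Phi_tV'_t}n=\sum_{U,j,l}\frac{\lambda_{U,j,l}}{\beta_{U,j}}\sum_{A\text{ of }(U,j)}H_A(b_{A,t}).
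\]
For a block $I$ we have $B_A=\sum_{t\in I}b_{A,t}$. By convexity and $|I|\le n$,
\[
\frac{B_A^2}{s_A+|B_A|}=nH_A(B_A/n)\le\sum_{t\in I}H_A(b_{A,t}).
\]
A correct alarm therefore implies $\sum_{t\in I}\sum_AH_A(b_{A,t})\ge\beta_{U,j}$. The weight $\lambda_{U,j,l}$ is constant during $I$, so its increase is at most its own contribution to $\sum_{t\in I}\Phi_tV'_t/n$.

Let $\Psi_t$ be the sum of the current weights $\lambda_A^\pm$, the initial weights $\lambda_{U,j,l}$, and $\sum_{t'<t}\Phi_{t'}V'_{t'}/n$. As long as no call to Lemma~\ref{lem:alarm} has erred, we have $\Phi_t\le\Psi_t$. Then \eqref{eq:lagrange} gives $\E_t\Psi_{t+1}\le(1+L/n)\Psi_t$ for some $L\lesssim1$. Stop the process at the first error and apply Markov's inequality. With high probability there is no error and $\ln\Phi_{n+1}\lesssim1$.

\medskip\noindent\emph{Two bounds on the bias.}
Fix $U$ and $j$, and let $A$ range over their categories. Put $E_j=\sum_A|\sum_{t\le n}b_{A,t}|$ and $S=\sum_As_A$. The quantity in the lemma is at most $\sum_jE_j$. By \eqref{eq:counts} and Cauchy--Schwarz,
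\[
S\lesssim\sqrt{2^jn_U}+2^j+n_U/K .
\]

First, apply Lemma~\ref{lem:wealth} to the updates of $\lambda_A^\pm$, which is allowed since $s_A\ge2$. It gives $|\sum_tb_{A,t}|/s_A\le\ln\Phi_{n+1}+2nP(A)/s_A^2+C\log M\lesssim1$. Hence $E_j\lesssim S$. If $2^j\le n_U^{1/3}$, and in particular if $j=0$, this yields $E_j\lesssim n_U^{2/3}+n_U/K$.

Second, suppose that $2^j>n_U^{1/3}$, and write $\beta=\beta_{U,j}\le2n_U^{2/3}$. The pair $(U,j)$ had $\tO(1)$ alarms, since each of them doubled one of $\log_2n+1$ weights. Starting from the block of all rounds, split every block of length greater than one that raised an alarm. This partitions the rounds into $\tO(1)$ blocks, each of which is a single round or raised no alarm.

A single round contributes at most $1$ to $E_j$. On a block without an alarm, $Q\lesssim\beta$. There, Cauchy--Schwarz gives $\sum_A|B_A|\le\sqrt{Q(S+\sum_A|B_A|)}$, so $\sum_A|B_A|\le Q+\sqrt{QS}$. Hence $E_j\lesssim\beta+\sqrt{\beta S}$. Finally,
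\begin{align*}
\beta S&\lesssim\beta n_U/K+2^{j/2}n_U+2^j\sqrt{n_U}+2^{-j/2}n_U^{3/2}+n_U\\
&\lesssim(n_U/K)^2+\sqrt K\,n_U+K\sqrt{n_U}+n_U^{4/3}.
\end{align*}
In both cases $E_j\lesssim\mathcal E(n_U)$. Sum over $j$ and use \eqref{eq:counts}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start with $R=\Omega$ and $\rho=1$. While $\rho\ge1/n$, run a phase on new batches, replace $R$ by its unassigned part, and multiply $\rho$ by $1-c_0/2$. Predict $0$ on what remains. There are $O(J\log n)$ phases, so we use $\tO(1)$ batches and can take $n$ with $m\lesssim n\le m$. (If $m$ is too small to allow $n\ge2$, then $m\lesssim1$ and the theorem is trivial.) At most $M^C$ high-probability events are involved, so all of them hold with probability at least $1-\delta$.

The remainder has probability at most $1/n$. By Lemma~\ref{lem:phase} and the triangle inequality,
\[
nP(U)\err(h,U)\lesssim\mathcal E(nP(U)+1).
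\]
For $m_U\ge1$ this gives $\err(h,U)\lesssim\mathcal E(m_U)/m_U$, which is the stated bound. For $m_U<1$ the bound is trivial.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.}
Let $k$ be the largest power of two with $4\alpha(1+\log_2k)\le1/(1000k)$. Then $k=\Theta(1/(\alpha\log(1/\alpha)))$, and $1/k\le\sqrt\alpha$ if $c\le1/8$ is small enough. The domain consists of a grid with rows $i=0,\dots,k-1$ and $\lfloor\gamma/\gamma'\rfloor$ columns, and two further points $\bot,\top$. The grid has probability $\gamma$, spread uniformly. The point $\bot$ has probability $\gamma$, and $\top$ has the rest. Both have outcome $0$.

For a set $S$ of bit positions, let $\chi_S(i)=(-1)^{\sum_{l\in S}i_l}$, where $i_l$ is bit $l$ of $i$. Let $U_S^\pm$ consist of $\bot$ and the rows with $\chi_S(i)=\pm1$. The collection $\Gamma$ consists of these sets, whose probabilities lie in $[\gamma,2\gamma]$, and the columns, whose probabilities lie in $[\gamma',2\gamma']$.

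\medskip\noindent\emph{Calibration forces accuracy.}
This step follows \cite{CLNRonline,CLNR}. Suppose that the mean outcome throughout row $i$ is $p_i$, increasing in $i$, and that $h$ meets $(\gamma,\alpha)$. The difference $\one_{U_S^+}-\one_{U_S^-}$ equals $\chi_S$ on the grid and $0$ elsewhere. Hence
\[
\sum_v\bigl|\E[\chi_S(i)\one\{h(x)=v\}(p_i-v)\mid\text{grid}]\bigr|\le4\alpha .
\]
Let $s_v(i)=1$ if $p_i\ge v$ and $s_v(i)=-1$ otherwise. This is a threshold function of $i$. If $l=\min S$, then $\chi_S$ sums to zero on each aligned block of $2^{l+1}$ rows, so its partial sums are at most $2^l$ in absolute value. The coefficient of $\chi_S$ in $s_v$ is therefore at most $2^{l+1}/k$ in absolute value, for every $v$. There are $k/2^{l+1}$ sets with minimum $l$, and the empty set has coefficient at most $1$. Expanding $|p_i-v|=s_v(i)(p_i-v)$ gives
\begin{equation}
\label{eq:accurate}
\E\bigl[|h(x)-p_i|\bigm|\text{grid}\bigr]\le4\alpha(1+\log_2k)\le\frac1{1000k}.
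\end{equation}
Below, $p_i^0=1/4+i/(2k)$.

\medskip\noindent\emph{Part (i).}
Let $p_i=p_i^0+\eta_i/(8k)$ for a uniformly random $\eta\in\{\pm1\}^k$. Estimate $\eta_i$ by the sign of $\E[h(x)\mid\text{row }i]-p_i^0$. When \eqref{eq:accurate} holds, at most a $0.008$ fraction of the estimates are wrong. The expected fraction of mistakes is thus below $0.35$.

Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $\kappa=O(m\gamma/k^3)$. By Assouad's lemma \cite{Tsy}, every estimator has an expected fraction of mistakes of at least $\frac12(1-\sqrt{\kappa/2})$. Hence $m=\Omega(k^3/\gamma)$.

\medskip\noindent\emph{Part (ii).}
Let $D_0$ have means $p_i^0$. Call a column $U$ \emph{resolved} if $\E[|h(x)-p_i^0|\mid x\in U]\le1/(100k)$. This is a property of $h$ alone. Under $D_0$, \eqref{eq:accurate} holds with probability at least $2/3$, and then at least nine tenths of the columns are resolved. So some fixed column $U$ is resolved with probability at least $0.6$.

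For $\eta\in\{\pm1\}^k$, let $D_\eta$ differ from $D_0$ only on $U$, where the mean outcome in row $i$ is $p_i^0+2\beta\eta_i$. Let $\iota(v)$ be the index of the value $p_i^0$ nearest to $v$. If $U$ is resolved, Markov's inequality gives $\Pr[\iota(h(x))\ne i\mid x\in U]\le0.04$. Then, under every $D_\eta$,
\[
\err(h,U)\ge\E\bigl[\eta_{\iota(h(x))}(y-h(x))\bigm|x\in U\bigr]\ge2\beta\cdot0.92-\frac1{100k}>\beta .
\]
So under every $D_\eta$ the learner resolves $U$ with probability at most $1/3$. The total variation distance between $D_0^m$ and the uniform mixture $\bar D$ of the laws $D_\eta^m$ is therefore at least $1/4$.

On the other hand, let $a_i=\frac{\Pr[x\in U]}k\cdot\frac{4\beta^2}{p_i^0(1-p_i^0)}\le43\gamma'\beta^2/k$. For independent uniform $\eta,\eta'$,
\[
1+\chi^2(\bar D\,\|\,D_0^m)=\E\Bigl(1+\sum_ia_i\eta_i\eta'_i\Bigr)^m\le\E\exp\Bigl(m\sum_ia_i\eta_i\eta_i'\Bigr)\le\exp\Bigl(\frac{m^2}2\sum_ia_i^2\Bigr).
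\]
Total variation is at most $\frac12\sqrt{\chi^2}$, so the left side is at least $5/4$. Hence $m=\Omega(\sqrt k/(\gamma'\beta^2))$.
\end{proof}

\section{Proofs of the Corollaries in Section~\ref{sec:results}}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
For the upper bound, use Theorem~\ref{thm:upper} with $K$ larger than $1/\epsilon_{\min}$ by a suitable polylogarithmic factor. The error is at most $\epsilon_i$ once $m_U$ exceeds, by a polylogarithmic factor,
\[
\epsilon_i^{-3}+\epsilon_i^{-2}\epsilon_{\min}^{-1/2}+\epsilon_i^{-4/3}\epsilon_{\min}^{-2/3}.
\]
The last term is at most the second, because $\epsilon_i\le\epsilon_{\min}^{1/4}$.

For the lower bound, say that $\epsilon_1=\epsilon_{\min}$. Theorem~\ref{thm:lower}(i) gives each term $1/(\gamma_i\epsilon_i^3)$. The term $1/(\gamma_i\epsilon_i^2\sqrt{\epsilon_1})$ is at most $1/(\gamma_i\epsilon_i^3)$ if $\epsilon_i\le\sqrt{\epsilon_1}$, and at most $1/(\gamma_1\epsilon_1^3)$ if $\gamma_i\ge\gamma_1$. In the remaining case it is given by Theorem~\ref{thm:lower}(ii).
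\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Take $K=\Theta(m^{1/3})$ in Theorem~\ref{thm:upper}. For $m_U\ge\sqrt m$, every term is $O(m_U^{-1/3})$.

Conversely, a guarantee down to $m_U=m^b$ meets the profile $(1/2,\alpha),(m^{b-1},\beta)$ with $\alpha=\widetilde\Theta(m^{-1/3})$ and $\beta=\widetilde\Theta(m^{-b/3})$. For $0<b<1/2$ and large $m$, Theorem~\ref{thm:lower}(ii) applies and requires $m=\widetilde\Omega(m^{1+1/6-b/3})$, which is false.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
On half of the sample, choose one representative of $\Gamma$ for each trace. By Sauer's lemma there are at most $(m+1)^d$ representatives. The symmetric differences of members of $\Gamma$ form a class of VC-dimension $O(d)$. The $\epsilon$-net theorem \cite{HW} states that, with probability at least $1-\delta/2$, every set in such a class that the sample misses has probability $O((d\log m+\log(1/\delta))/m)$. This applies to $U\triangle U'$, where $U'$ is the representative of $U$.

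Run Theorem~\ref{thm:upper} for the representatives on the other half of the sample. The quantities $\Pr[x\in U]\err(h,U)$ and $\Pr[x\in U']\err(h,U')$ differ by at most $\Pr[x\in U\triangle U']$, and so do the probabilities of $U$ and $U'$. For $m_U\ge1$, both differences are absorbed in the hidden factor.
\end{proof}

\end{document}
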